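# Near-Optimal Total Treatment Time in Linear Time for Multileaf Collimators with Independent Rows and Fixed Setup Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the delivery of a fluence map in intensity modulated radiation therapy (IMRT). The map is a nonnegative integer $m\times n$ matrix. It must be written as a positive integer combination of apertures, that is, binary matrices with consecutive ones in each row and no constraints between rows. Each aperture takes time $w_1$ to set up, and each unit of intensity takes time $w_2>0$ to deliver. Minimizing the total treatment time is strongly NP-hard, and minimizing the setup time alone is APX-hard.

We show that for every fixed ratio $\rho=w_1/w_2$, total treatment time has a linear-time approximation scheme. A solution within a factor $1+\varepsilon$ of the optimum is found, in compact form, with $2^{O(\lambda\log\lambda)}mn$ arithmetic operations, where $\lambda=2+\rho/\varepsilon$. The entries of the map may be arbitrarily large. The same algorithm respects any feasible budget $T$ on the beam-on-time while using at most $\varepsilon T$ more apertures than that budget requires, in linear time for fixed $\varepsilon$. Under the Almost-Exponential Time Hypothesis, the exponent $\lambda\log\lambda$ cannot be replaced by $\lambda^{1-\delta}$ for any $\delta>0$, even for a single row.

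## 1 Introduction and Literature Survey

Radiation therapy for cancer must deliver a high dose to a tumor while protecting the tissue around it. In IMRT this is done by prescribing a *fluence map* for each beam direction: a matrix $B$ that gives the required intensity of each small square, or *bixel*, of the beam. A *multileaf collimator* (MLC) realizes the map as a sequence of *apertures*. In each row, an aperture exposes one interval of bixels between a left and a right leaf.

Two quantities determine how long delivery takes. One is the number of apertures, since each must be set up and verified. The other is the *beam-on-time*, which is the sum of their intensities. The two can conflict. For example, the map

$$\begin{bmatrix}2&0&3\\2&0&4\\3&0&4\end{bmatrix}$$

can be delivered with intensities $\{2,3,4\}$ or with intensities $\{1,2,2,2\}$. The first choice saves a setup, and the second saves two units of beam-on-time. With $K$ apertures and beam-on-time $T$, the *total treatment time* is $w_1K+w_2T$. The ratio $\rho=w_1/w_2$ is determined by the machine and the unit of intensity.

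Beam-on-time alone is minimized by the sweep method of Bortfeld et al. [9]; see Ahuja and Hamacher [1]. Minimizing the number of apertures is much harder. Baatar et al. [3] proved strong NP-hardness for a single row, and Bansal et al. [4] proved APX-hardness and gave a $24/13$-approximation for that case. For matrices, Luan et al. [18] and Biedl et al. [8] obtained ratios $O(\log L)$ and $O(\log D)$, where $L$ is the largest entry and $D$ is the largest jump along a row. Kalinowski [16] gave an exact dynamic program whose running time is a polynomial of degree proportional to $L$. Cambazard et al. [10] and Biedl et al. [7] solve a single row exactly in time $2^{O(\sqrt L)}n$.

Total treatment time has mainly been approached by heuristics and exact search. Wake et al. [21] developed integer programming models. Taşkın et al. [20], whose paper is our starting point, solved clinical instances with $\rho=7$ to optimality. Their master problem selects a multiset of intensities, and their subproblem tests whether one row can be delivered with that multiset. They proved that this subproblem is already strongly NP-complete. The sweep method with unit intensities guarantees the ratio $1+\rho$, but we know of no earlier approximation scheme for this objective.

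Our main contribution is such a scheme for MLCs whose rows move independently. For fixed $\rho$ and $\varepsilon$ it takes $O(mn)$ arithmetic operations, with no restriction on $m$, $n$ or $L$. Thus, on a fixed machine, the APX-hardness of the number of apertures does not carry over to the time that treatment takes. We also show that the dependence on $\rho/\varepsilon$ is essentially optimal if 3SAT requires almost exponential time.

The first step is simple: intensities much larger than $\rho/\varepsilon$ can be split at little cost. Ordinary dynamic programming then takes time $m(nL)^{O(\rho/\varepsilon)}$, because a tall row can have many apertures open at once and all of them must be counted. Rounding these counts is unsafe, since every bixel must receive its exact intensity and no count may become negative. We cut each row into pieces whose variation is bounded in terms of their lowest entry. In a tall piece, we show that a near-optimal solution can keep a reserve of open apertures of every intensity. This reserve absorbs the rounding errors.

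Section 2 develops the algorithm. Section 3 gives the lower bounds, with the reduction deferred to two appendices. Section 4 discusses what remains open.

## 2 Approximation Algorithm

Throughout, $B\in\mathbb N^{m\times n}$ is nonzero, intensities are positive integers, and every aperture with consecutive ones in each row is allowed. Let $\tilde z$ be the minimum beam-on-time. For an integer $T\ge\tilde z$, let $K(T)$ be the least number of apertures in a decomposition with beam-on-time at most $T$.

Running times count arithmetic operations, including division with remainder, on integers of polynomial length. Decompositions are returned in a compact form, described in Section 2.4.

**Theorem 1.** Let $w_1\ge0$, $w_2>0$, $0<\varepsilon\le1$ and $\lambda=2+\rho/\varepsilon$. A decomposition whose total treatment time is at most $1+\varepsilon$ times the minimum can be found deterministically in time $2^{O(\lambda\log\lambda)}mn$.

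We derive this from a result about the whole trade-off between the two criteria.

**Theorem 2.** Given integers $T\ge\tilde z$ and $M\ge2$, a decomposition with beam-on-time at most $T$ and at most $K(T)+2T/M$ apertures can be found deterministically in time $2^{O(M\log M)}mn$.

Section 2.1 sets up the framework and states what we need from the row subproblem. Section 2.2 deduces both theorems, and Section 2.3 solves the subproblem.

### 2.1 Decomposition Framework

Consider a row $\mathbf b=(b_1,\dots,b_n)$, and put $b_0=b_{n+1}=0$. *Boundary* $j\in\{0,\dots,n\}$ lies between bixels $j$ and $j+1$. Its *jump* is $d_j=b_{j+1}-b_j$. Write

$$z(\mathbf b)=\sum_{j=0}^n d_j^+=\frac12\sum_{j=0}^n|d_j|.$$

A *leaf position* starts at one boundary, ends at the same or a later one, and exposes the bixels in between.

We use only the intensities $1,\dots,M$. A multiset of intensities is a vector $\mathbf x\in\mathbb N^M$. Its size and weight are

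$$|\mathbf x|=\sum_{\ell=1}^M x_\ell,\qquad \omega(\mathbf x)=\sum_{\ell=1}^M\ell x_\ell .$$

We apply $\omega$ to real vectors as well. Inequalities, minima and positive parts of vectors are taken coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector.

Following [20], we call $\mathbf x$ *compatible* with a row if the row can be delivered using at most $x_\ell$ leaf positions of each intensity $\ell$. We call $\mathbf x$ *feasible* if it is compatible with every row of $B$. Since the rows move independently, a feasible $\mathbf x$ gives a decomposition with at most $|\mathbf x|$ apertures and beam-on-time at most $\omega(\mathbf x)$.

A *plan* for $\mathbf b$ is a sequence $\mathbf p^1,\dots,\mathbf p^n\in\mathbb N^M$ with $\omega(\mathbf p^j)=b_j$. Set $\mathbf p^0=\mathbf p^{n+1}=\mathbf 0$. The *increments* and the *usage* of the plan are

$$\boldsymbol\Delta^j=\mathbf p^{j+1}-\mathbf p^j,\qquad \mathbf u=\sum_{j=0}^{n-1}(\boldsymbol\Delta^j)^+ .$$

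In each coordinate the total decrease equals the total increase. Also $\omega(\boldsymbol\Delta^j)=d_j$. Hence

$$\sum_j|\Delta^j_\ell|\le 2u_\ell\quad\text{and}\quad z(\mathbf b)\le\omega(\mathbf u).\tag{1}$$

The following criterion is known; see [20, Section 2.3] and the related model of Baatar et al. [2].

**Lemma 1.** A multiset $\mathbf x$ is compatible with $\mathbf b$ if and only if some plan for $\mathbf b$ has usage at most $\mathbf x$.

*Proof.* Given a delivery, let $p^j_\ell$ count the leaf positions of intensity $\ell$ that expose bixel $j$. At least $(\Delta^j_\ell)^+$ positions of that intensity start at boundary $j$, so $\mathbf u\le\mathbf x$.

Conversely, take a plan and an intensity $\ell$. For $k=1,\dots,u_\ell$, start the $k$th position at the first boundary where the cumulative increase of $p_\ell$ reaches $k$. End it at the first boundary where the cumulative decrease reaches $k$. Exactly $p^j_\ell$ of these positions expose bixel $j$. □

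With unit intensities, this is the sweep method. It shows that $\tilde z$ is the largest value of $z(\mathbf b)$ over the rows of $B$.

We replace the exact compatibility test by a short list that approximates all compatible multisets at once.

**Proposition 1.** Let $M\ge2$ and $Q\ge4M^2$ be integers. For any row $\mathbf b$, one can compute in time $Q^{O(M)}n$ a list of $Q^{O(M)}$ compatible multisets with the following property. For every compatible $\mathbf x\in\mathbb N^M$, some listed $\mathbf y$ satisfies

$$\mathbf y\le\mathbf x+\frac{17\,\omega(\mathbf x)}{Q}\,\mathbf 1.\tag{2}$$

For any listed $\mathbf y$, a plan with usage at most $\mathbf y$ can be recovered within the same time bound.

*Proof.* See Section 2.3. □

### 2.2 Solving the Master Problem

The error in (2) may cause a small excess of beam-on-time. We first show that an excess can be removed from all rows simultaneously.

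**Lemma 2.** Let $\mathbf y\in\mathbb N^M$ be feasible, with $\omega(\mathbf y)=T+E$ for integers $T\ge\tilde z$ and $E>0$. Then there is a feasible $\mathbf y'$ with

$$\omega(\mathbf y')=T\quad\text{and}\quad|\mathbf y'|\le|\mathbf y|+EM(M-1).$$

Plans for $\mathbf y$ can be converted to plans for $\mathbf y'$ in time $O(Mmn)$.

*Proof.* Put $y'_\ell=(y_\ell-2E)^+$ for $\ell\ge2$, and

$$y'_1=y_1+\sum_{\ell\ge2}\ell\min\{y_\ell,2E\}-E .$$

Then $\omega(\mathbf y')=T$, and the size increases by at most $2E\sum_{\ell\ge2}(\ell-1)=EM(M-1)$. It remains to prove feasibility.

Suppose that leaf positions of total intensity $W$ deliver a row $\mathbf b$. Let $\alpha_j$ and $\beta_j$ be the total intensities starting and ending at boundary $j$. Since $\alpha_j-\beta_j=d_j$,

$$W=\sum_j\alpha_j=z(\mathbf b)+\sum_j\min\{\alpha_j,\beta_j\}.\tag{3}$$

Deliver a row of $B$ using all of $\mathbf y$, letting unneeded positions start and end at boundary $0$. By (3), there are integers $0\le t_j\le\min\{\alpha_j,\beta_j\}$ with $\sum_jt_j=E$.

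At each boundary $j$, mark $t_j$ of the positions that start there, or all of them if there are fewer. Their total intensity is at least $t_j$. Do the same for the positions that end there. At most $2E$ positions are now marked. Add marks until all unit positions, and exactly $\min\{y_\ell,2E\}$ positions of each intensity $\ell\ge2$, are marked.

The marked positions have total intensity $y_1'+E$ and deliver some row $\mathbf b'$. Applying (3) to them gives $y'_1+E\ge z(\mathbf b')+E$. Hence $y'_1\ge0$, and $y'_1$ unit positions suffice to deliver $\mathbf b'$. There are exactly $y'_\ell$ unmarked positions of each intensity $\ell\ge2$. Thus $\mathbf y'$ is compatible with the row.

The construction in Lemma 1 gives $O(Mn)$ groups of identical positions in each row. Marking by counts within these groups gives the time bound. □

*Proof of Theorem 2.* Set $Q=18M^5$ and compute the list of Proposition 1 for every row. Enumerate the vectors $\mathbf y\in[0,2T]^M$ whose coordinates are multiples of $t=\lceil T/Q\rceil$. There are at most $(2Q+1)^M$ of them. Call $\mathbf y$ *admissible* if it dominates a member of every row's list and satisfies

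$$\omega(\mathbf y)\le T+18M^2T/Q .$$

Choose an admissible vector of least size. It is feasible. If its weight exceeds $T$, apply Lemma 2. The running time is $M^{O(M)}mn$.

To analyze the result, take a decomposition attaining $K(T)$. Replace each aperture of intensity $w$ by $\lceil w/M\rceil$ copies with intensities at most $M$ and sum $w$. This gives a feasible $\mathbf x\in\mathbb N^M$ with $\omega(\mathbf x)\le T$ and $|\mathbf x|\le K(T)+T/M$.

Round each coordinate of $\mathbf x+\lfloor17T/Q\rfloor\mathbf 1$ up to a multiple of $t$. The result is at most $\mathbf x+(18T/Q)\mathbf 1$, and it is admissible by (2). So an admissible vector exists, and the chosen one has size at most $|\mathbf x|+18MT/Q$. After Lemma 2, the size is at most

$$|\mathbf x|+\frac{18T}{Q}\bigl(M+M^3(M-1)\bigr)\le|\mathbf x|+\frac{18M^4T}{Q}\le K(T)+\frac{2T}{M}.\qquad\square$$

*Proof of Theorem 1.* Scale so that $w_2=1$. Let an optimal decomposition have $K^*$ apertures and beam-on-time $T^*$. Comparison with the unit-intensity sweep gives $\tilde z\le T^*\le(1+\rho)\tilde z$.

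Apply Theorem 2 with $M=\max\{2,\lceil6\rho/\varepsilon\rceil\}$ to each budget

$$T_k=\lfloor(1+k\varepsilon/2)\tilde z\rfloor,\qquad k=0,\dots,\lceil2\rho/\varepsilon\rceil,$$

and keep the best result. One budget satisfies $T^*\le T_k\le(1+\varepsilon/2)T^*$. For it, the treatment time is at most

$$\rho K^*+\Bigl(1+\frac{2\rho}{M}\Bigr)T_k\le\rho K^*+\Bigl(1+\frac\varepsilon3\Bigr)\Bigl(1+\frac\varepsilon2\Bigr)T^*\le\rho K^*+(1+\varepsilon)T^*.\qquad\square$$

Theorem 2 also applies to the other two objectives considered in [20].

**Corollary 1.** Let $0<\varepsilon\le1$. Each of the following problems can be approximated within a factor $1+\varepsilon$ in time $2^{O(\lambda\log\lambda)}mn$.

(i) Minimize the number of apertures subject to exactly minimum beam-on-time. Here $\lambda=2+D/\varepsilon$, where $D$ is the largest $|d_j|$ in any row.

(ii) Minimize the number of apertures, given $\mu\ge1$ such that some optimal decomposition has mean intensity at most $\mu$. Here $\lambda=2+\mu/\varepsilon$.

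*Proof.* (i) A leaf position starts at every positive jump, so $\tilde z\le D\,K(\tilde z)$. Use $T=\tilde z$ and $M=\lceil2D/\varepsilon\rceil$.

(ii) Let that decomposition have $K^*$ apertures and beam-on-time $T^*$. Then $\tilde z\le T^*\le\mu K^*\le\mu\tilde z$. Use $M=\lceil4\mu/\varepsilon\rceil$ and the budgets $2^k\tilde z$ for $0\le k\le\lceil\log_2\mu\rceil$. One budget lies in $[T^*,2T^*]$, and for it the error is at most $4\mu K^*/M\le\varepsilon K^*$. □

### 2.3 Analysis of the Row Subproblem

We now prove Proposition 1. Note that $Q\ge16$.

Deleting a term of a plan cannot increase its usage, and repeating a term leaves the usage unchanged. As in [20], we may therefore merge equal adjacent bixels and assume that $d_j\ne0$ for $0<j<n$. The zero row is trivial, so we assume $\mathbf b\neq\mathbf 0$.

#### 2.3.1 Cutting a Row into Flat Pieces

A set $C$ of boundaries containing $0$ and $n$ cuts $\mathbf b$ into *pieces*. We regard each piece as a row of its own. Put $c_j=\min\{b_j,b_{j+1}\}$.

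Concatenating plans for the pieces gives a plan for $\mathbf b$ whose usage is at most the sum of their usages. Conversely, a plan for $\mathbf b$ with usage $\mathbf u$ restricts to a plan for each piece $\mathbf a$. The usages $\mathbf u^{\mathbf a}$ of these plans satisfy

$$\sum_{\mathbf a}\mathbf u^{\mathbf a}=\mathbf u+\sum_{j\in C}\min\{\mathbf p^j,\mathbf p^{j+1}\},\qquad\omega\bigl(\min\{\mathbf p^j,\mathbf p^{j+1}\}\bigr)\le c_j.\tag{4}$$

Call a piece $\mathbf a$ *flat* if $z(\mathbf a)\le Q^4\min_ja_j$.

**Lemma 3.** In time $O(n)$ one can find a set $C$ such that every piece is flat and $\sum_{j\in C}c_j\le4z(\mathbf b)/Q$.

*Proof.* Call boundary $j$ *steep* if $|d_j|\ge Qc_j$. In particular, every boundary with $c_j=0$ is steep.

Scan the boundaries from left to right and group them into windows. Close the current window $W$ as soon as

$$\sum_{j\in W}|d_j|\ge Q\min_{j\in W}c_j .$$

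The last window closes because $c_n=0$. Let $C$ consist of the steep boundaries and one minimizer of $c_j$ from each window. Each of these two classes contributes at most $\sum_j|d_j|/Q=2z(\mathbf b)/Q$ to $\sum_{j\in C}c_j$.

A piece with one bixel is flat. Consider a longer piece $\mathbf a$ with least entry $h$. Its interior boundaries include no steep boundary and no entire window. They therefore split into at most three runs of consecutive boundaries. Each run $J$ is either a single nonsteep boundary or a part of a window that avoids the window's last boundary. In both cases

$$\sum_{j\in J}|d_j|<Q\min_{j\in J}c_j.\tag{5}$$

The minimum in (5) is the least entry adjacent to $J$. Hence the entries adjacent to $J$ differ by a factor of at most $1+Q$. Consecutive runs have an adjacent bixel in common. So every entry of $\mathbf a$ is at most $(1+Q)^3h$, and each minimum in (5) is at most $(1+Q)^2h$.

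Bounding $z(\mathbf a)$ by the first entry plus the absolute values of the interior jumps gives

$$z(\mathbf a)\le(1+Q)^3h+3Q(1+Q)^2h\le4(1+Q)^3h\le Q^4h.\qquad\square$$

A flat piece that contains a zero is identically zero. We ignore such pieces from now on.

#### 2.3.2 Plans with a Reserve

An increment can be much larger than its jump, because a plan may close many positions and open others of nearly the same total intensity. We separate such exchanges from the part needed to make the jump. The ordering argument below is standard for zero-sum sequences; see Lambert [17].

**Lemma 4.** Every $\boldsymbol\Delta\in\mathbb Z^M$ with $\omega(\boldsymbol\Delta)=d\ne0$ can be written as $\mathbf f+\mathbf g$ with $\mathbf f,\mathbf g\in\mathbb Z^M$, where

$$\boldsymbol\Delta^+=\mathbf f^++\mathbf g^+,\qquad\omega(\mathbf f)=d,\qquad\|\mathbf f\|\le2M|d|.$$

*Proof.* Regard $\boldsymbol\Delta$ as a multiset with $|\Delta_\ell|$ copies of $\operatorname{sign}(\Delta_\ell)\,\ell$. Move nonempty zero-sum submultisets into $\mathbf g$ until none remains, and let $\mathbf f$ be the rest. The two identities follow.

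By symmetry, assume $d>0$. Order the terms of $\mathbf f$ as follows. Take a negative term if the running sum is positive and such a term remains. Otherwise take a positive term; one is available because the total is positive.

All running sums lie in $(-M,\max\{M,d\}]$. They are distinct, because $\mathbf f$ has no nonempty zero-sum submultiset. Thus $\mathbf f$ has at most $M+\max\{M,d\}\le2Md$ terms. □

The next lemma is the main step. It provides the reserve, together with bounds on the increments that can be computed without knowing the plan.

**Lemma 5.** Let $\mathbf a=(a_1,\dots,a_r)$ be a flat piece with least entry $h\ge1$. In time $O(r)$ one can compute positive integers $s_0,\dots,s_{r-1}$, with sum at most $Q^{14}h$, that have the following property. For every plan for $\mathbf a$ with usage $\mathbf u$, there is a plan $\hat{\mathbf p}$ for $\mathbf a$ such that

(i) $\|\hat{\boldsymbol\Delta}^j\|\le s_j$ for $0\le j<r$;

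(ii) $\hat{\mathbf p}^j\ge\lfloor h/Q^5\rfloor\mathbf 1$ for $1\le j\le r$;

(iii) $\hat{\mathbf u}\le\mathbf u+(5\omega(\mathbf u)/Q)\mathbf 1$.

*Proof.* In this proof, $d_j$ denotes the jumps of $\mathbf a$ and $z=z(\mathbf a)$. Every entry of $\mathbf a$ is at most $z$, so every increment of every plan has norm at most $z$.

Suppose first that $h<Q^5$. Take $s_j=z$ and leave the plan unchanged. All jumps are nonzero, so $r\le2z$. Thus $\sum_js_j\le2z^2\le2Q^8h^2\le Q^{14}h$, and (i)–(iii) are immediate.

Now suppose that $h\ge Q^5$, and put $\theta=h/Q^3$.

*Checkpoints.* Make boundary $0$ a *checkpoint*. After a checkpoint $j$, the next one is the first $j'<r$ with $\sum_{j<i\le j'}|d_i|\ge\theta$, if such a boundary exists. Since $d_0\ge\theta$, the number $J$ of checkpoints satisfies

$$J\le2z/\theta\le\min\{2Q^7,\ 2z/Q^2\}.\tag{6}$$

Set $s_j=z$ at checkpoints and $s_j=2M|d_j|$ elsewhere. Then $\sum_js_j\le(2Q^7+4M)z\le Q^{14}h$.

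*The new plan.* Let $\mathbf p$ be the given plan. Split each increment as $\boldsymbol\Delta^j=\mathbf f^j+\mathbf g^j$ by Lemma 4. Let $\mathbf v=\mathbf 1/\omega(\mathbf 1)$, so that $\omega(\mathbf v)=1$ and $M^{-2}\le v_\ell\le1$.

At a checkpoint $j$, form the real vector

$$\Bigl(1-\frac1Q\Bigr)\mathbf p^{j+1}+\frac{a_{j+1}}{Q}\,\mathbf v,\tag{7}$$

which has weight $a_{j+1}$. Round coordinates $2,\dots,M$ down, and raise coordinate $1$ to restore the weight. Call the resulting integer vector $\hat{\mathbf p}^{j+1}$. It is within distance $M^2$ of (7).

At every other boundary $j<r$, put $\hat{\mathbf p}^{j+1}=\hat{\mathbf p}^j+\mathbf f^j$. Then $\omega(\hat{\mathbf p}^j)=a_j$ for all $j$.

*Proof of (i) and (ii).* Each coordinate of (7) is at least $h/(QM^2)\ge4h/Q^2$. Rounding lowers it by less than $1$. The vectors $\mathbf f^i$ added before the next checkpoint, or before the end of the piece, lower it by at most $2M\theta\le h/Q^2$ in total. Every coordinate of every $\hat{\mathbf p}^j$ is therefore at least $3h/Q^2-1\ge h/Q^2$.

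So $\hat{\mathbf p}$ is a plan and satisfies (ii). Property (i) holds at checkpoints because $\hat{\mathbf p}$ is a plan, and elsewhere by Lemma 4.

*Proof of (iii).* For a checkpoint $j$, let $\mathbf e^j=\hat{\mathbf p}^{j+1}-\mathbf p^{j+1}$. This vector is within distance $M^2$ of $(a_{j+1}\mathbf v-\mathbf p^{j+1})/Q$. For consecutive checkpoints $j<j'$ we have

$$\hat{\boldsymbol\Delta}^{j'}=\boldsymbol\Delta^{j'}+\sum_{j<i<j'}\mathbf g^i+(\mathbf e^{j'}-\mathbf e^j),$$

where

$$|e^{j'}_\ell-e^j_\ell|\le\frac1Q\sum_{j<i\le j'}\bigl(|d_i|+|\Delta^i_\ell|\bigr)+2M^2 .$$

Likewise $\hat{\boldsymbol\Delta}^0=\boldsymbol\Delta^0+\mathbf e^0$, with $|e^0_\ell|\le(|d_0|+|\Delta^0_\ell|)/Q+M^2$.

Now sum the positive parts of all increments. The positive part is subadditive, and $(\mathbf f^i)^++(\mathbf g^i)^+=(\boldsymbol\Delta^i)^+$. Using (1), (6) and $Q\ge4M^2$, we obtain

$$\hat u_\ell\le u_\ell+\frac{2z+2u_\ell}{Q}+2M^2J\le u_\ell+\frac{3z+2u_\ell}{Q}\le u_\ell+\frac{5\,\omega(\mathbf u)}{Q}.\qquad\square$$

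#### 2.3.3 Merging Lists of Partial Plans

We search for plans by combining lists and discarding entries that are close to one another. This technique is familiar from knapsack approximation; see Ibarra and Kim [15], and Chan [11] for merging along a binary tree. Using a finer precision at higher levels of the tree keeps the running time linear.

**Lemma 6.** Let $\circ$ be an associative operation on $\mathbb Z^\nu$, computable in time $O(\nu)$, such that

$$\|\sigma\circ\sigma'\|\le\|\sigma\|+\|\sigma'\|,\qquad\|\sigma\circ\sigma'-\tau\circ\tau'\|\le\|\sigma-\tau\|+\|\sigma'-\tau'\|.\tag{8}$$

Let $R\ge\nu\ge2$ be an integer. For $j=1,\dots,r$, let $V_j$ be a list of $R^{O(\nu)}$ vectors of norm at most $s_j$, where $s_j>0$. Put $S=\sum_js_j$.

In time $R^{O(\nu)}r$ one can compute $R^{O(\nu)}$ members of $V_1\circ\dots\circ V_r$ such that every member of this set is within distance $S/R$ of one of them. The factors of any computed member can be recovered in the same time.

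*Proof.* Proceed in rounds $k=1,2,\dots$ until one list remains. In round $k$, pair up consecutive lists, carrying over an unpaired last list, and form all products within each pair. If the new list covers indices whose $s_j$ sum to $s$, keep one vector from each occupied cell of a grid of side $s/(4Rk^2)$. Store with each vector pointers to its two factors.

All these vectors have norm at most $s$, so at most $(8Rk^2+2)^\nu$ are kept. By (8) and induction, after round $k$ every product over a block with sum $s$ is within distance $s\sum_{i\le k}1/(4Ri^2)$ of the block's list. The final error is therefore at most $S/(2R)$. Thin the last list once more with a grid of side $S/(2R)$. This leaves at most $(4R+2)^\nu$ vectors and a total error of at most $S/R$.

Round $k$ has at most $r/2^{k-1}$ merges, each taking time $(Rk)^{O(\nu)}$. Since $\sum_k2^{-k}k^{O(\nu)}=\nu^{O(\nu)}$ and $\nu\le R$, the time bound follows. □

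Define the *signature* of a nonempty sequence of vectors in $\mathbb Z^M$ to be $(\mathbf t,\mathbf m,\mathbf u)\in\mathbb Z^{3M}$. Here $\mathbf t$ is the sum of the sequence, $\mathbf m$ is the minimum of its nonempty prefix sums, and $\mathbf u$ is the sum of its positive parts. Concatenation acts on signatures by

$$(\mathbf t,\mathbf m,\mathbf u)\circ(\mathbf t',\mathbf m',\mathbf u')=\bigl(\mathbf t+\mathbf t',\ \min\{\mathbf m,\mathbf t+\mathbf m'\},\ \mathbf u+\mathbf u'\bigr).$$

This operation is associative and satisfies (8). Suppose that the weights of $\boldsymbol\Delta^0,\dots,\boldsymbol\Delta^{r-1}$ are the jumps $d_0,\dots,d_{r-1}$ of a piece. Then these vectors are the increments of a plan for the piece exactly when $\mathbf m\ge\mathbf 0$.

*Proof of Proposition 1.* Cut the row by Lemma 3.

*One piece.* Consider a nonzero piece $\mathbf a$, with $h$, $d_j$ and $s_j$ as in Lemma 5. Put $S=\sum_js_j\le Q^{14}h$ and $t_j=\max\{1,\lfloor s_j/Q^{21}\rfloor\}$.

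Let $V_j$ consist of the signatures of the single vectors $\boldsymbol\Delta\in\mathbb Z^M$ such that $\omega(\boldsymbol\Delta)=d_j$, $\|\boldsymbol\Delta\|\le2s_j$, and $\Delta_2,\dots,\Delta_M$ are multiples of $t_j$. These coordinates determine $\Delta_1$, so $V_j$ can be enumerated in time $Q^{O(M)}$.

Apply Lemma 6 with $R=Q^{20}$ and norm bounds $2s_j$. Retain the resulting signatures that have $\mathbf m\ge\mathbf 0$. Each belongs to a plan for $\mathbf a$, and we let $U_{\mathbf a}$ be the list of their usages.

Take any plan for $\mathbf a$, with usage $\mathbf u^{\mathbf a}$, and let $\hat{\mathbf p}$ be given by Lemma 5. In each increment $\hat{\boldsymbol\Delta}^j$, round coordinates $2,\dots,M$ toward zero to multiples of $t_j$, and adjust coordinate $1$ to preserve the weight. The vector moves by at most $M^2(t_j-1)\le s_j/Q^{20}$. Its signature moves by no more, and the new signature lies in $V_j$.

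By (8) and Lemma 6, some computed signature is within distance

$$S/Q^{20}+2S/Q^{20}\le h/Q^5$$

of the signature of $\hat{\boldsymbol\Delta}^0,\dots,\hat{\boldsymbol\Delta}^{r-1}$. This distance is an integer, so it is at most $\lfloor h/Q^5\rfloor$. By Lemma 5(ii), the computed signature has $\mathbf m\ge\mathbf 0$ and is retained. Since $h\le\omega(\mathbf u^{\mathbf a})$, Lemma 5(iii) shows that some $\mathbf y^{\mathbf a}\in U_{\mathbf a}$ satisfies

$$\mathbf y^{\mathbf a}\le\mathbf u^{\mathbf a}+\frac{6\,\omega(\mathbf u^{\mathbf a})}{Q}\,\mathbf 1.\tag{9}$$

*The whole row.* Members of $U_{\mathbf a}$ have norm at most $2Q^{14}h_{\mathbf a}$, where $h_{\mathbf a}$ is the least entry of $\mathbf a$. Apply Lemma 6 to these lists, with vector addition and $R=Q^{16}$, and output the result. Every output vector is compatible with $\mathbf b$, since the plans for the pieces can be concatenated. The total time is $Q^{O(M)}n$.

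Let $\mathbf x$ be compatible with $\mathbf b$. Choose a plan with usage $\mathbf u\le\mathbf x$, and write $W=\omega(\mathbf x)\ge z(\mathbf b)$. By (4) and Lemma 3, its restrictions satisfy

$$\sum_{\mathbf a}\mathbf u^{\mathbf a}\le\mathbf x+\frac{4W}{Q}\mathbf 1,\qquad\sum_{\mathbf a}h_{\mathbf a}\le\sum_{\mathbf a}\omega(\mathbf u^{\mathbf a})\le2W .$$

Summing (9) gives $\sum_{\mathbf a}\mathbf y^{\mathbf a}\le\mathbf x+(16W/Q)\mathbf 1$. The last application of Lemma 6 adds at most $4Q^{14}W/Q^{16}\le W/Q$ to each coordinate. This proves (2). □

### 2.4 Recovering the Apertures

The algorithm returns a feasible multiset and one plan for each row, which together consist of $O(Mmn)$ integers. The $k$th aperture of intensity $\ell$ uses, in each row, the $k$th leaf position constructed in Lemma 1. If a row has fewer than $k$ such positions, its leaves are closed.

As $k$ increases, the position in a given row changes at most $2n$ times. Each intensity therefore has $O(mn)$ distinct apertures. Merging identical apertures preserves the beam-on-time and cannot add setups. Hence an explicit list of apertures can be written down in polynomial time, even when the entries of $B$ are encoded in binary.

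## 3 Lower Bounds on the Running Time

We use the *Almost-Exponential Time Hypothesis* (Almost-ETH) of Manurangsi [19]. It states that for no $\delta>0$ can 3SAT on $v$ variables be decided in time $O(2^{v^{1-\delta}})$. It is weaker than the Exponential Time Hypothesis, whose recent refutation is discussed in [19].

Together with Dinur's PCP theorem [13], it has the following consequence [19, Section 2.2]. There are constants $s\ge8$ and $\gamma>0$ for which the problem below, under Almost-ETH, cannot be solved in time $O(2^{N^{1-\delta}})$ for any $\delta>0$.

**GAP-3SAT**

INSTANCE: A 3CNF formula with $N$ clauses, in which every variable occurs in fewer than $s$ clauses. Either the formula is satisfiable, or every assignment violates at least $\gamma N$ clauses.

QUESTION: Is the formula satisfiable?

The accuracy needed to detect a change in the number of apertures depends on the size of the intensities. We therefore need a gap-preserving reduction whose jumps are only slightly larger than $N$.

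**Proposition 2.** For every $\delta>0$ there are a constant $\gamma'\in(0,1]$ and a polynomial-time algorithm with the following property. It maps a GAP-3SAT instance to an integer $A=\Theta(N)$ and a row $\mathbf b$ with $n=O(N)$ and $L=z(\mathbf b)=O(N^{2+\delta})$, such that:

(i) if the formula is satisfiable, then $\mathbf b$ has a decomposition with $A$ apertures and beam-on-time $z(\mathbf b)$;

(ii) otherwise, every decomposition of $\mathbf b$ has at least $(1+\gamma')A$ apertures.

*Proof.* See Appendices A and B. □

The closest earlier reduction is that of Chen et al. [12]. They encode 3SAT by processing times of size $N^{1+\delta}$ to bound the running time of approximation schemes for makespan scheduling. They too pass information through a chain of intermediate items. Here we need, in addition, that a constant fraction of the groups fail when the formula is unsatisfiable.

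**Theorem 3.** Assume Almost-ETH, and let $0<\delta<1/2$. The following statements hold even for $m=1$.

(i) For each fixed $\rho>0$, no approximation scheme for total treatment time runs in time $2^{O((1/\varepsilon)^{1-\delta})}(nL)^{O(1)}$.

(ii) There is a constant $\varepsilon>0$, depending on $\delta$, such that no algorithm taking $\rho$ as input achieves the ratio $1+\varepsilon$ in time $2^{O(\rho^{1-\delta})}(nL)^{O(1)}$.

(iii) No algorithm minimizes the number of apertures exactly in time $2^{O(L^{1/2-\delta})}n^{O(1)}$.

*Proof.* Apply Proposition 2 and put $U=\lceil z(\mathbf b)/A\rceil=O(N^{1+\delta})$. Scale so that $w_2=1$.

If the formula is satisfiable, the optimal treatment time is at most $\rho A+z(\mathbf b)\le(\rho+U)A$. Otherwise it is at least $\rho A+z(\mathbf b)+\gamma'\rho A$. An approximation with

$$\varepsilon=\frac{\gamma'\rho}{2(\rho+U)}$$

therefore distinguishes the two cases.

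In (i), we have $1/\varepsilon=O(N^{1+\delta})$. In (ii), take $\rho=U$, so that $\varepsilon=\gamma'/4$. Either algorithm would solve GAP-3SAT in time $2^{O(N^{1-\delta^2})}$. For (iii), note that $L^{1/2-\delta}=O(N^{1-\delta})$. Each case contradicts Almost-ETH. □

Parts (i) and (ii) show that, under Almost-ETH, the exponent in Theorem 1 has the right power of both $1/\varepsilon$ and $\rho$. Part (iii) shows the same for the power of $L$ in the exact single-row algorithms of [7, 10].

## 4 Conclusions and Future Research

For an MLC with independent rows and a fixed ratio $w_1/w_2$, total treatment time can be approximated to any fixed accuracy with a linear number of arithmetic operations, whatever the size of the intensities. Under Almost-ETH, the exponential dependence on that ratio and on the accuracy is necessary.

These results concern worst-case complexity. The factor $2^{O(\lambda\log\lambda)}$ is very large, and we have not implemented the scheme. We do not expect it, as stated, to compete with the exact method of [20] on maps of clinical size. The cuts of Lemma 3 and the repair step of Lemma 2 are inexpensive, however, and may be useful within such methods.

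Two questions remain open. The first is whether the factor $\log\lambda$ can be removed from the exponent. The second is whether total treatment time has an approximation scheme under the interdigitation or connectedness constraints raised in [20]. Our proof relies on the independence of the rows and does not cover those settings.

## Appendix A

In this appendix we turn a GAP-3SAT instance into an exact cover problem in which the members of each set have nearly equal addresses. We may assume that every clause is nonempty and that every variable occurs in some clause. Fix an integer $k\ge2$. Implied constants may depend on $k$.

We need the classical rearrangeability property of switching networks [6].

**Lemma 7.** Every permutation $\pi$ of $\{0,\dots,q-1\}^k$ is a composition of $2k-1$ permutations that change only coordinates $1,2,\dots,k,\dots,2,1$, respectively. They can be found in time polynomial in $q^k$.

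*Proof.* We use induction on the number of coordinates. The case of one coordinate is trivial.

Form a bipartite multigraph with one edge for each address $a$, joining the last $k-1$ digits of $a$ to the last $k-1$ digits of $\pi(a)$. This graph is $q$-regular, so its edges split into $q$ perfect matchings.

First replace the first digit of each address by the number of its matching. Each matching permutes the remaining digits, and by induction these permutations can be carried out in parallel in $2k-3$ steps. Finally, set the first digit to that of $\pi(a)$. □

**Lemma 8.** In polynomial time one can construct an integer $q=O(N^{1/(k-1)})$ and a set system with $\Theta(N)$ elements and sets that has the following properties.

(i) Every set has at most $s$ members. Every element lies in at least one and at most $s$ sets.

(ii) Each element $e$ has a *level* in $\{1,\dots,2k+1\}$ and an *address* $a(e)\in\{0,\dots,q-1\}^k$, which together determine it. The addresses in a set $S$ agree outside one coordinate $r(S)$. The sets containing a given element have at most two different values of $r(S)$.

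(iii) Each element has an integer *charge* $\kappa(e)$ with $|\kappa(e)|<s$. The charges of all elements sum to zero. Every set has total charge zero, and none of its nonempty proper subsets does.

(iv) If the formula is satisfiable, there is an exact cover. Otherwise, every family of disjoint sets leaves at least $\gamma N/s$ elements uncovered.

*Proof.* We first build a system without addresses.

*The initial system.* Its elements are the variables $v$, the clauses $C$, and the triples $(v,C,\beta)$ with $v$ in $C$ and $\beta\in\{0,1\}$. Its sets are

$$S(v,\beta)=\{v\}\cup\{(v,C,\beta):C\text{ contains }v\},$$

$$S(C,\alpha)=\{C\}\cup\{(v,C,1-\alpha(v)):v\text{ in }C\},$$

where $\alpha$ ranges over the assignments to the variables of $C$ that satisfy $C$.

Give each triple charge $1$. Give each variable minus its number of clauses, and each clause minus its number of variables. Then (i) and (iii) hold. The sets that correspond to a satisfying assignment form an exact cover.

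*Addresses.* Let $q\ge s$ be the least integer such that $q^{k-1}$ is at least the number of elements and at least the number of sets. Give the elements distinct names in $\{0,\dots,q-1\}^{k-1}$, and do the same for the sets.

An *incidence* is a pair $\iota=(S,e)$ with $e\in S$. Its source address is the rank of $e$ in $S$, followed by the name of $S$. Its target address is the rank of $S$ among the sets containing $e$, followed by the name of $e$. Ranks start at $0$.

Both address maps are injective, so the map from sources to targets extends to a permutation. Lemma 7 gives each incidence a sequence of $2k$ addresses leading from its source to its target. Consecutive addresses differ in at most one coordinate. At each stage, different incidences have different addresses.

*The final system.* For each incidence $\iota=(S,e)$ and each $t=1,\dots,2k$, add an element $(\iota,t)$. It has level $t$, the $t$th address of $\iota$, and charge $(-1)^{t-1}\kappa(e)$.

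Keep each original element $e$ and its charge. Give it level $2k+1$ and the address consisting of $0$ followed by its name. We also write $(\iota,2k+1)$ for $e$.

Replace each original set $S$ by

$$S'=\{((S,e),1):e\in S\},$$

and add the *links* $\{(\iota,t),(\iota,t+1)\}$ for $t=1,\dots,2k$.

For the sets $S'$ and the last link of each incidence, take $r=1$. For any other link, take the coordinate changed at that stage. Each added element lies in exactly two sets, and each original element lies only in last links. The charges of the added elements cancel along each incidence. Thus (i)–(iii) hold.

*Proof of (iv).* Take an exact cover of the initial system. For each chosen $S$, take $S'$ and the even-numbered links of its incidences. For every other $S$, take the odd-numbered links. This gives an exact cover of the final system.

Conversely, let a family $\mathcal F$ of disjoint sets leave $f$ elements uncovered. Call an original element $e$ *sound* if $e$ and all elements added for its incidences are covered. At most $f$ original elements are unsound.

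Along an incidence $(S,e)$ of a sound element, membership in $\mathcal F$ alternates. So $S'\in\mathcal F$ exactly when the last link is in $\mathcal F$. It follows that exactly one original set $S$ containing $e$ has $S'\in\mathcal F$.

Assign to each sound variable $v$ the value $\beta$ for which $S(v,\beta)'\in\mathcal F$. Assign the other variables arbitrarily. Suppose that a clause $C$, its variables and its triples are all sound. Then some $S(C,\alpha)'$ is in $\mathcal F$. For each $v$ in $C$, the triple $(v,C,1-\alpha(v))$ excludes $S(v,1-\alpha(v))'$. So $v$ has value $\alpha(v)$, and $C$ is satisfied.

Each unsound element affects at most $s$ clauses. The assignment therefore violates at most $sf$ clauses, which proves (iv). □

## Appendix B

In this appendix we prove Proposition 2. The use of one distinguished copy of each element comes from Garey and Johnson's reduction to 4-PARTITION [14]. The sum-of-squares digit is Behrend's device [5]. Rows that first rise and then fall were used to encode partition problems in [3, 4].

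*Proof of Proposition 2.* Start with the set system of Lemma 8.

*Tags.* Each element shares a set with at most $s(s-1)$ others. We can therefore color the elements greedily with $s^2$ colors so that the members of each set have different colors.

The *tag* of an element $e$ records its level and the pairs $(r(S),a_{r(S)}(e))$ for the sets $S$ containing $e$. By Lemma 8(ii), there are at most $G=(2k+1)(kq)^2$ possible tags. Encode them by distinct integers in $[G,2G)$.

*Numbers.* For each element $e$ and each $\beta\in\{0,1\}$, define an integer $\phi(e,\beta)$ in a mixed-radix system. Its digits are:

- a most significant digit equal to $1$;
- the $k$ digits of the address $a(e)$;
- one digit equal to $\sum_ra_r(e)^2$;
- one digit for each color, equal to the tag of $e$ for the color of $e$, and to $0$ otherwise;
- one digit equal to $s+\beta\kappa(e)$.

Each digit other than the first has radix one more than $s$ times its largest possible value. Hence no carries occur when at most $s$ of these numbers are added.

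Let $P$ be the place value of the first digit. Then

$$P=O\bigl(q^{\,k+2+2s^2}\bigr)=O\bigl(N^{(k+2+2s^2)/(k-1)}\bigr).$$

Since $s$ does not depend on $k$, we can choose $k$ so that $P=O(N^{1+\delta})$.

For an element $e$ that lies in $\deg(e)$ sets, create one *item* of size $\phi(e,1)$ and $\deg(e)-1$ items of size $\phi(e,0)$. For each set $S$, create a *target* of size

$$\phi(S)=\sum_{e\in S}\phi(e,0)=\sum_{e\in S}\phi(e,1).$$

The two sums agree because $S$ has total charge zero. The items and the targets have the same total size, because the charges of all elements sum to zero.

*Claim.* If a collection of items has total size $\phi(S)$, then it consists of one item of each element of $S$, all with the same value of $\beta$.

Every item has size at least $P$, and $\phi(S)<(s+1)P$. So the collection has at most $s$ items, and we may compare the two sums digit by digit.

The color digits show that the collection has exactly one item for each color occurring in $S$, and no other items. They also show that the item with the color of $e\in S$ belongs to an element $e'$ with the same tag as $e$. Thus $e'$ and $e$ have the same level and the same address digit in coordinate $r(S)$.

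In any other coordinate $r$, the members of $S$ have a common digit $c_r$. The address digits and the sum-of-squares digit give

$$\sum_{e\in S}\bigl(a_r(e')-c_r\bigr)=0\quad\text{for }r\ne r(S),\qquad\sum_{r\ne r(S)}\sum_{e\in S}\bigl(a_r(e')^2-c_r^2\bigr)=0 .$$

Together these imply $\sum_{r\ne r(S)}\sum_{e\in S}(a_r(e')-c_r)^2=0$. So $e'$ has the address of $e$, and hence $e'=e$.

Finally, the last digit shows that the members of $S$ whose items have $\beta=1$ have total charge zero. By Lemma 8(iii), they are all of $S$ or none of it. This proves the claim.

*The row.* Let $A$ be the number of items and $F$ the number of targets. Both are $\Theta(N)$. Let $\mathbf b$ be the row whose jumps are the item sizes, in any order, followed by the negatives of the target sizes. It has $A+F$ boundaries, and $L=z(\mathbf b)=O(AP)=O(N^{2+\delta})$.

*Proof of (i).* Take an exact cover. Assign to each set in the cover the items of its members with $\beta=1$. Assign to every other set one item with $\beta=0$ from each of its members. This uses every item once and meets every target exactly.

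For each item, take a leaf position from the item's boundary to the boundary of its target, with intensity equal to the item's size. These $A$ positions produce exactly the jumps of $\mathbf b$. Their total intensity is $z(\mathbf b)$.

*Proof of (ii).* Suppose that $\mathbf b$ has a decomposition with $A+g$ apertures. Form a graph on the $A+F$ boundaries by joining the two ends of every leaf position. This graph has at least $F-g$ components.

The jumps in each component sum to zero. All jumps are nonzero, so every component contains a target. There are only $F$ targets, so at least $F-2g$ components contain exactly one. Call the sets of those targets *filled*. The claim applies to the items in the component of each filled set.

Let $\mathcal F$ consist of the filled sets whose items have $\beta=1$. These sets are disjoint, because each element has only one such item.

If all sets containing an element $e$ are filled, then they use all $\deg(e)$ items of $e$. One of these has $\beta=1$, so $\mathcal F$ covers $e$. At most $2g$ sets are not filled, and hence $\mathcal F$ leaves at most $2gs$ elements uncovered.

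If the formula is unsatisfiable, Lemma 8(iv) now gives $g\ge\gamma N/(2s^2)$. Since $A=O(N)$, this is at least $\gamma'A$ for a constant $\gamma'\in(0,1]$ depending only on $\delta$. □
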